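# Convexity of the Smoothed Functions Is Worth Exactly One Dimension: Minimax Analysis of Graduated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated optimization minimizes a nonconvex function through a sequence of smoothed versions of it. Its guarantees assume that each smoothed function is strongly convex near its minimizer ($\sigma$-nice functions) or, following Sato and Iiduka, that it only satisfies the Polyak–Łojasiewicz and quadratic growth conditions there (weakly nice functions). We ask whether this relaxation is free and show that, under Gaussian smoothing, it costs exactly one dimension. First, we prove a rigidity property of $\sigma$-nice functions: at most scales, paths of approximate minimizers can spread only along a hyperplane. Second, we use it to determine the minimax number of stochastic gradients for this class, up to subpolynomial factors, in every fixed dimension $d$ and for every noise moment $\alpha\in(1,2]$. For Lipschitz functions and finite variance, the answer is $\epsilon^{-\max\{1,\,2(d-1)/(d+1)\}}$, compared with the known bound $\epsilon^{-2}$. Third, we show that weakly nice functions in dimension $d$ have the same rate as $\sigma$-nice functions in dimension $d+1$.

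## 1 Introduction

### 1.1 Background

Convolution with noise removes small local minima from an objective function. Graduated optimization (Blake and Zisserman, 1987; Wu, 1996) starts with a large degree of smoothing $\delta$ and follows the minimizer of the smoothed function $\hat f_\delta$ as $\delta$ decreases.

Hazan et al. (2016) introduced $\sigma$-nice functions, for which this procedure provably reaches the global optimum. For these functions, the minimizer of $\hat f_\delta$ moves slowly with $\delta$, and $\hat f_\delta$ is $\sigma$-strongly convex within distance $3\delta$ of it. Using smoothing over a ball and bounded gradient noise, they obtained an $\epsilon$-optimal point from $\tilde{\mathcal O}(1/(\sigma\epsilon)^2)$ stochastic gradients.

Sato and Iiduka (2023) studied the smoothing that stochastic gradient descent (SGD) performs implicitly, including under heavy-tailed noise. They replaced strong convexity by the Polyak–Łojasiewicz (PL) and quadratic growth (QG) conditions, which defines the weakly $(\mu_1,\mu_2)$-nice functions. They also remarked that explicit graduated optimization keeps its $\mathcal O(1/\epsilon^2)$ rate on this larger class.

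**Complexity of Graduated Optimization.** These results concern particular algorithms. The $\Omega(1/\epsilon^2)$ of Sato and Iiduka (2023) counts the rounds of their own method, and Sato and Iiduka (2025) likewise count mini-batch rounds. The $\mathcal O(1/\epsilon)$ bound of Chen et al. (2017) counts stages that each use an exact gradient of $\hat f_\delta$. We know of no published lower bound on stochastic gradient queries for either class, beyond the one inherited from strongly convex functions (Nemirovski and Yudin, 1983; Zhang et al., 2020).

The closest fixed-dimensional result is that of Ou and Wang (2026) for smooth, globally PL functions. They show that the stochastic term has no polynomial dependence on the condition number when $d-1\le\alpha/(\alpha-1)$, and they leave a gap otherwise. Nice functions can have spurious local minima, so their results do not apply here.

### 1.2 Motivation

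The standard analysis uses convexity only to solve each smoothed problem, and PL with QG serves that purpose too. This suggests that the relaxation loses nothing. However, the functions $\hat f_\delta$ are not unrelated problems. Together they solve a heat equation, and convexity makes their second directional derivatives nonnegative solutions of that equation. We therefore ask whether some algorithm can exploit convexity *across* noise levels and, if so, exactly how much is lost by giving it up.

### 1.3 Contributions

**Rigidity of $\sigma$-Nice Functions (Section 3).** We bound the smoothing bias at the optimum by the nearby gradient of the smoothed function (Lemma 3.2). We deduce that, unless the bias changes abruptly, paths of approximate minimizers end near a single hyperplane (Proposition 3.1).

**Optimal Rate for $\sigma$-Nice Functions (Sections 4 and 5.1).** We give a branching version of graduated optimization whose search is effectively $(d-1)$-dimensional (Theorem 4.1). We prove a matching lower bound for all randomized algorithms (Theorem 5.1). With finite variance, $\sigma$-nice functions have the strongly convex exponent exactly when $d\le3$.

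**Price of the Relaxation (Section 5.2).** For weakly nice functions, a search in all $d$ dimensions is unavoidable (Proposition 5.1). The two classes are polynomially separated exactly when $d>\alpha/(\alpha-1)$. Table 1 shows the case $\alpha=2$.

| $d$ | 1 | 2 | 3 | 4 | 5 | any $d\ge3$ |
|---|---|---|---|---|---|---|
| Standard graduated optimization bound | 2 | 2 | 2 | 2 | 2 | 2 |
| $\sigma$-nice, optimal | 1 | 1 | 1 | 6/5 | 4/3 | $2(d-1)/(d+1)$ |
| Weakly nice, optimal | 1 | 1 | 6/5 | 4/3 | 10/7 | $2d/(d+2)$ |

*Table 1: Exponent of $1/\epsilon$ for Lipschitz functions and finite variance.*

Several of our tools are borrowed. Algorithm 1 is the scheme of Hazan et al. (2016) with a different inner solver. Hierarchical search is standard for continuum-armed bandits (Bubeck et al., 2011), and Ou and Wang (2026) also reconstruct function values from stochastic line integrals along a tree. Combining a compactness argument with a count of exceptional scales follows quantitative stratification (Cheeger and Naber, 2013). Our lower bounds use rarely informative oracles, as in Zhang et al. (2020) and Arjevani et al. (2023).

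## 2 Preliminaries

**Notation and Assumptions.** We write $B(x;r)$ for the closed Euclidean ball in $\mathbb R^d$. Let $u\sim\mathcal N(0,\frac1dI_d)$, so that $\mathbb E\|u\|^2=1$, and let $p_s$ be the density of $su$. The smoothed function is $\hat f_s(x):=\mathbb E f(x-su)$. It satisfies

$$\partial_s\hat f_s=\frac sd\,\Delta\hat f_s. \tag{1}$$

Fix $d\ge1$, $\alpha\in(1,2]$ and $\gamma\in[1/2,1)$, and put $q:=\alpha/(\alpha-1)$. The constants $c,C>0$ may depend on these three parameters and may change from line to line.

**Assumption 2.1.** $f\colon\mathbb R^d\to\mathbb R$ is continuously differentiable and $1$-Lipschitz, and $\nabla f$ is $L_g$-Lipschitz. We allow $L_g=\infty$.

**Assumption 2.2.** A query at $x$ returns a vector $\mathsf G(x)$, drawn with fresh randomness, such that $\mathbb E\,\mathsf G(x)=\nabla f(x)$ and $\mathbb E\|\mathsf G(x)-\nabla f(x)\|^\alpha\le1$.

Thus a single constant, normalized to $1$, bounds both the gradient and the noise.

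**Definition 2.1** (Hazan et al., 2016; Sato and Iiduka, 2023). Let $\delta_1>0$. Suppose that $f$ and each $\hat f_\delta$ with $\delta\in(0,\delta_1]$ have unique global minimizers $x^\star$ and $x^\star_\delta$, and that $\|x^\star_\delta-x^\star_{\gamma\delta}\|\le(1-\gamma)\delta$ for all such $\delta$.

(i) $f$ is *$\sigma$-nice* if each such $\hat f_\delta$ is $\sigma$-strongly convex on $B(x^\star_\delta;3\delta)$.

(ii) $f$ is *weakly $(\mu_1,\mu_2)$-nice* if, for each such $\delta$ and all $x\in B(x^\star_\delta;3\delta)$,

$$\frac{\mu_2}2\|x-x^\star_\delta\|^2\le\hat f_\delta(x)-\hat f_\delta(x^\star_\delta)\le\frac1{2\mu_1}\|\nabla\hat f_\delta(x)\|^2 .$$

Sato and Iiduka also require $\hat f_\delta$ to be $L_g$-smooth, which follows from Assumption 2.1. We take $\sigma=\mu_1=\mu_2=\mu$, so that (i) implies (ii). A largest noise level is necessary, because QG and the Lipschitz bound force $\mu\delta_1\le2/3$.

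An algorithm knows the parameters. As in Hazan et al. (2016), it starts from a point $x_1\in B(x^\star_{\delta_1};\frac32\delta_1)$. Let $T_\sigma$ be the smallest query budget with which some randomized algorithm outputs $x$ satisfying $f(x)-f(x^\star)\le\epsilon$ with probability at least $2/3$, for every $\sigma$-nice $f$, every admissible oracle and every such $x_1$. Define $T_{\rm weak}$ in the same way for class (ii). Only queries are counted, and a mini-batch of size $b$ counts as $b$ queries.

We assume throughout that $0<\epsilon\le\mu\delta_1^2/4$, and we define

$$\kappa:=\min\Big\{\frac{L_g}\mu,\frac1{\mu\epsilon}\Big\},\qquad w:=\sqrt{\frac\epsilon{\mu\kappa}}=\max\Big\{\epsilon,\sqrt{\frac{\epsilon}{L_g}}\Big\}.$$

Here $\kappa$ is the effective condition number, and every point within distance $w$ of $x^\star$ is $\epsilon$-optimal. Our rates have the form

$$R(k):=(\mu\epsilon)^{-q/2}\,\kappa^{\frac q2\cdot\frac{(k-q)_+}{k+q}}.$$

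The first factor is the strongly convex rate. With $\bar k:=\max\{k,q\}$ and $\nu:=q/(\bar k+q)\le1/2$, direct substitution gives

$$R(k)=(w/\epsilon)^q\,\kappa^{\nu\bar k}=(\mu w\kappa^\nu)^{-q}. \tag{2}$$

Equation (2) expresses a balance between two costs. Locating $x^\star$ to within $r$ by smoothing takes $(\mu r)^{-q}$ queries. Searching $(r/w)^k$ remaining cells takes $(w/\epsilon)^q$ queries per cell. For $k\ge q$, the two costs agree at $r=w\kappa^\nu$.

## 3 Rigidity of $\sigma$-Nice Functions

Let $\beta(s):=\hat f_s(x^\star)-f(x^\star)>0$ be the smoothing bias at the optimum. The first lemma holds for both classes. All lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $f$ be weakly nice. The map $s\mapsto x_s^\star$ is continuous on $(0,\delta_1]$, and $\|x^\star_s-x^\star\|\le s$ there. Moreover, $\beta(s)\le\epsilon\max\{s/w,\,s^2/w^2\}$.*

The next lemma needs convexity.

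**Lemma 3.2.** *Let $f$ be $\sigma$-nice. Then $\beta$ is nondecreasing on $(0,\delta_1]$, and for all $\delta\in(0,\delta_1]$,*

$$\beta(\delta)\le5\delta\max_{\|x-x^\star\|=2\delta}\|\nabla\hat f_\delta(x)\|.$$

Thus, as long as the bias is large, the smoothed function is steep in at least one direction. The following proposition shows that approximate minimizers then cannot spread in all directions. We prove it in Appendix B.1.

**Proposition 3.1** (Flatness). *For all $\theta\in(0,1/2]$ and $\Gamma\ge1$, there is $K=K(d,\theta,\Gamma)\ge1$ with the following property. Let $f$ be $\sigma$-nice, let $r\in(0,\delta_1]$, and suppose that $\beta(2r)\le\Gamma\beta(\theta r)$. Then there is a unit vector $e$ such that every continuous path $\varphi\colon[\theta r,r]\to B(x^\star;5r)$ with*

$$\|\varphi(r)-x^\star_r\|\le2r,\qquad \hat f_s(\varphi(s))\le\hat f_s(x^\star_s)+\frac{\beta(\theta r)}K\quad\text{for all }s\in[\theta r,r] \tag{3}$$

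*satisfies $|\langle e,\varphi(\theta r)-x^\star_{\theta r}\rangle|\le\theta r$.*

The constant $K$ does not depend on $\sigma$, on $L_g$ or on the Lipschitz constant. The proposition therefore remains useful at scales where curvature of size $\sigma$ is too small to detect.

## 4 Branching Graduated Optimization

### 4.1 Estimation of Smoothed Functions

Fix $\theta\in(0,1/2]$ and write $\mathcal D(z,r):=B(z;3r)\times[\theta r,r]$. One set of queries suffices to estimate the smoothed functions on this whole set.

**Lemma 4.1.** *Let $0<\eta\le r$ and $0<p\le1/2$. There is a procedure $\mathrm{Est}(z,r,\eta,p)$ that makes at most $C_\theta(r/\eta)^q\log(1/p)$ queries and returns a continuous function $F$ on $\mathcal D(z,r)$. With probability at least $1-p$,*

$$\sup_{(x,s)\in\mathcal D(z,r)}\big|F(x,s)-\big(\hat f_s(x)-\hat f_r(z)\big)\big|\le\eta .$$

### 4.2 Analysis of Branching Graduated Optimization

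The algorithm follows a single minimizer down to the scale $w\kappa^\nu$. Below that scale, it follows every path that the estimates cannot rule out, and it discards branches that spread too widely too often.

Take $k=d-1$ for $\sigma$-nice functions and $k=d$ for weakly nice functions, with $\nu$ as in (2). Given $\zeta\in(0,1)$, choose $\theta\in(0,1/2]$ such that $(7\sqrt d)^d\le\theta^{-\zeta}$. Set

$$N:=(7\sqrt d)^d\theta^{1-d},\qquad\Gamma:=\theta^{-2/\zeta},\qquad K:=K(d,\theta,\Gamma),\qquad \ell:=\frac{\zeta\log(80\kappa)}{\log(1/\theta)}.$$

For weakly nice functions, set $\ell:=\infty$ instead.

Let $\delta_m:=\gamma^{m-1}\delta_1$, and let $M$ be the first index with $\delta_M\le w\kappa^\nu$. Let $r_j:=\theta^j\delta_M$, and let $J$ be the first index with $r_J\le w/20$. Finally, set

$$\eta:=\frac\epsilon{80(K+J)},\qquad n_j:=(80\kappa)^\zeta\theta^{-j(k+\zeta)},\qquad p:=\Big(20\sum_{j=0}^{J-1}n_j\Big)^{-1}.$$

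> **Algorithm 1: Localization**
>
> For $m=1,\dots,M$:
> 1. $F:=\mathrm{Est}(x_m,\delta_m,\mu\delta_m^2/64,\,2^{m-M}/40)$.
> 2. Let $x_{m+1}$ minimize $F(\cdot,\delta_m)$ over $B(x_m;\frac32\delta_m)$.
>
> Return $x_{M+1}$.

> **Algorithm 2: Branching Graduated Optimization**
>
> The root $z_0$, at level $0$, is the output of Algorithm 1. Set $U(z_0):=0$.
>
> For $j=0,\dots,J-1$, process each node $z$ of level $j$ that has at most $\ell$ wide ancestors:
> 1. $F_z:=\mathrm{Est}(z,r_j,\eta,p)$.
> 2. Call a continuous path $\varphi\colon[r_{j+1},r_j]\to B(z;3r_j)$ *admissible* if $\varphi(r_j)\in B(z;r_j)$ and $F_z(\varphi(s),s)\le\min_xF_z(x,s)+2\eta$ for all $s$.
> 3. Among the endpoints $\varphi(r_{j+1})$ of admissible paths, take a maximal set with pairwise distances greater than $r_{j+1}$. These points are the children of $z$.
> 4. Call $z$ *wide* if it has more than $N$ children. For each child $z'$, set $U(z'):=U(z)+F_z(z',r_{j+1})$.
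>
> Minimize $U(z)+F_z(x,s)$ over all processed nodes $z$ and all $(x,s)$ in the domain of $F_z$. Return $x-su$ with a fresh Gaussian vector $u$.

The next theorem is proved in Appendix B.2.

**Theorem 4.1** (Upper bound). *For every $\zeta\in(0,1)$ and $\kappa\ge2$, Algorithm 2 returns an $\epsilon$-optimal point with probability at least $4/5$ and makes at most $C_\zeta\kappa^{3\zeta}R(k)$ queries. Here $C_\zeta$ depends only on $d,\alpha,\gamma,\zeta$. Hence, as $\kappa\to\infty$,*

$$T_\sigma\le\kappa^{o(1)}R(d-1),\qquad T_{\rm weak}\le\kappa^{o(1)}R(d).$$

**Remark 4.1.** Running Algorithm 1 alone, down to a scale of order $w$, is ordinary graduated optimization. It takes $\mathcal O((\kappa/(\mu\epsilon))^{q/2})$ queries. For $\alpha=2$ and $L_g=\infty$, this is the $(\sigma\epsilon)^{-2}$ rate of Hazan et al. (2016). Theorem 4.1 improves it by a power of $\kappa$ in every fixed dimension.

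## 5 Lower Bounds

### 5.1 Optimality for $\sigma$-Nice Functions

We use the following general lemma.

**Lemma 5.1.** *Let $f_z$ be a random member of a function class, with starting point $x_1=0$, and let $g$ be a fixed $C^1$ function. Suppose that, for every $x\in\mathbb R^d$,*

$$\mathbb P_z\big(f_z(x)-\min f_z\le\epsilon\big)\le\tfrac13,\qquad\mathbb E_z\|\nabla f_z(x)-\nabla g(x)\|^q\le\Lambda.$$

*Then the class requires at least $1/(3\cdot2^q\Lambda)$ queries.*

By Lemma 3.2, a $\sigma$-nice function cannot hide its optimum in a narrow pit on a flat plain. We hide it in a steep valley instead. A fine ripple raises the valley floor by $2\epsilon$, except in one small window. Under weak smoothing, the ball $B(x^\star;3\delta)$ lies well inside the window. Under strong smoothing, the ripple averages out. The convexity condition therefore holds at every scale, and the window can be anywhere on a $(d-1)$-dimensional floor. Appendix B.3 gives the details.

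**Theorem 5.1** (Lower bound). *There is $\kappa_0=\kappa_0(d,\alpha)$ such that, if $\kappa\ge\kappa_0$ and $\mu\delta_1\le1/80$, then*

$$T_\sigma\ge c\,R(d-1)/(\log\kappa)^q.$$

**Remark 5.1.** As $d\to\infty$, the exponent in Theorem 5.1 tends to the one in Remark 4.1. Ordinary graduated optimization thus has the best exponent that is valid in all dimensions at once. Theorem 5.1 also applies to SGD with any schedule of learning rates and batch sizes.

### 5.2 Price of the Relaxation

A weakly nice function can contain a narrow pit. This gives the following simpler bound, which we prove in Appendix B.4.

**Proposition 5.1.** *If $\kappa\ge\kappa_0(d,\alpha)$ and $\mu\delta_1\le e^{-9d/2}/80$, then $T_{\rm weak}\ge c\,R(d)/(\log\kappa)^q$.*

In this range of $\delta_1$, the three results combine to give

$$T_\sigma=\kappa^{o(1)}R(d-1),\qquad T_{\rm weak}=\kappa^{o(1)}R(d)\qquad(\kappa\to\infty).$$

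The ratio $R(d)/R(d-1)$ is a positive power of $\kappa$ exactly when $d>q$. Heavier tails therefore raise the dimension at which convexity starts to matter. When $L_g\ge1/\epsilon$, the gap is a power of $1/(\mu\epsilon)$. Otherwise, it is a power of $L_g/\mu$.

## 6 Conclusion

We determined the minimax exponents of stochastic optimization for $\sigma$-nice and weakly nice functions in every fixed dimension, under both finite-variance and heavy-tailed gradient noise. Local convexity of the smoothed functions removes exactly one dimension from the search for the optimum.

Our results concern queries rather than running time. The constants depend on $d$, and the compactness argument gives no explicit value for $K$. The rigidity proof relies on the heat equation, so the corresponding question for uniform or heavy-tailed smoothing kernels remains open.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

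Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199, 2023.

A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 12, 2011.

J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.*, 191, 2013.

L. Chen, S. Zhou, and Z. Zhang. Stochastic variance reduction gradient for a non-convex problem using graduated optimization. arXiv:1707.02727, 2017.

L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.

E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

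W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

N. Sato and H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization. arXiv:2311.08745, 2023 (revised version).

N. Sato and H. Iiduka. Explicit and implicit graduated optimization in deep neural networks. *AAAI*, 2025.

Z. Wu. The effective energy transformation scheme as a special continuation approach to global optimization with application to molecular conformation. *SIAM J. Optim.*, 6, 1996.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 3.1

The increments of the sequence $(x^\star_{\gamma^js})_{j\ge0}$ have total length at most $\sum_j(1-\gamma)\gamma^js=s$. The sequence therefore converges to a point within distance $s$ of $x^\star_s$. Since $|\hat f_t-f|\le t$ everywhere, this limit minimizes $f$ and equals $x^\star$.

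If $s_n\to s>0$, then $(x^\star_{s_n})$ is bounded and each of its limit points minimizes $\hat f_s$. Uniqueness of the minimizer gives continuity.

Finally, $\nabla f(x^\star)=0$ and Assumption 2.1 give $\beta(s)\le\min\{s,L_gs^2/2\}$. The last claim follows from the first bound if $w=\epsilon$, and from the second if $w=\sqrt{\epsilon/L_g}$. ∎

### A.2 Proof of Lemma 3.2

Assume that $x^\star=0$ and $f(0)=0$. By Lemma 3.1, $B(0;2s)\subset B(x^\star_s;3s)$, so $\hat f_s$ is convex on $B(0;2s)$. Equation (1) then gives $\beta'(s)=\frac sd\Delta\hat f_s(0)\ge0$.

Let $m(\rho,s)$ be the mean of $\hat f_s$ over the sphere of radius $\rho$. On $0\le\rho\le2s$, we have $m_{\rho\rho}\ge0$ and $m_\rho(0,s)=0$. Hence $m_\rho$ is nonnegative and nondecreasing in $\rho$ there. Define

$$g(s):=m_\rho(2s,s),\qquad S(s):=m(2s,s),\qquad A(s):=d\int_0^1m(2st,s)\,t^{d-1}\,dt.$$

Thus $A(s)$ is the mean of $\hat f_s$ over $B(0;2s)$. Both $S$ and $A$ tend to $0$ as $s\to0$.

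Equation (1) in polar coordinates gives

$$S'=2g+\frac sd\Big(m_{\rho\rho}(2s,s)+\frac{d-1}{2s}\,g\Big)\ge\frac{5d-1}{2d}\,g.$$

By the divergence theorem, the mean of $\Delta\hat f_s$ over $B(0;2s)$ is $\frac d{2s}g$. Therefore

$$A'=2d\int_0^1m_\rho(2st,s)\,t^d\,dt+\frac g2\le\frac{5d+1}{2(d+1)}\,g\le\frac52\,g.$$

Subtracting the two estimates, we obtain

$$(S-A)'\ge\frac{3d-1}{2d(d+1)}\,g\ge\frac g{d+1}.$$

On the other hand, integration by parts gives

$$S(\delta)-A(\delta)=\int_0^{2\delta}m_\rho(\rho,\delta)\Big(\frac\rho{2\delta}\Big)^d\,d\rho\le\frac{2\delta g(\delta)}{d+1}.$$

It follows that $\int_0^\delta g\le2\delta g(\delta)$, and so $A(\delta)\le5\delta g(\delta)$. Jensen's inequality gives $\beta(\delta)\le A(\delta)$, and $g(\delta)$ is at most the maximum of $\|\nabla\hat f_\delta\|$ on the sphere of radius $2\delta$. ∎

### A.3 Proof of Lemma 4.1

Replace $f$ by $f(z+r\,\cdot)/r$ and $\eta$ by $\eta/r$. We may then assume that $z=0$ and $r=1$. Draw $Y$ with density $p_2$ and, independently, $t$ uniform on $[0,1]$. One query gives the random function

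$$X(x,s):=\langle\mathsf G(tY),Y\rangle\,\frac{p_s(Y-x)-p_1(Y)}{p_2(Y)}.$$

Given $Y$, the inner product has mean $f(Y)-f(0)$. Hence $\mathbb EX(x,s)=\hat f_s(x)-\hat f_1(0)$.

Let $\mathcal H$ be the Sobolev space $H^{d+1}$ on the interior of $\mathcal D(0,1)$. It embeds continuously into the continuous functions on $\mathcal D(0,1)$. On this set, each derivative of $p_s(y-x)$ in $(x,s)$ is bounded by a polynomial in $\|y\|$ times $e^{-d(\|y\|-3)_+^2/2}$, whereas $p_2(y)$ is proportional to $e^{-d\|y\|^2/8}$. Thus $\|X\|_{\mathcal H}\le C_\theta\|\mathsf G(tY)\|$, and $\mathbb E\|X-\mathbb EX\|_{\mathcal H}^\alpha\le C_\theta$.

For independent centered vectors $Z_i$ in a Hilbert space, symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\sum_iZ_i\Big\|^\alpha\le2^\alpha\,\mathbb E\Big(\sum_i\|Z_i\|^2\Big)^{\alpha/2}\le2^\alpha\sum_i\mathbb E\|Z_i\|^\alpha.$$

By Markov's inequality, the average of $\lceil C_\theta\eta^{-q}\rceil$ copies of $X$ has uniform error at most $\eta/4$ with probability at least $3/4$.

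Form $\lceil8\log(1/p)\rceil$ independent averages. By Hoeffding's inequality, more than half of them have error at most $\eta/4$, except with probability $p$. Select an average that lies within $\eta/2$ of more than half of the averages, or any average if none does. On the good event such an average exists, and its error is at most $3\eta/4$.

Finally, round the result, with error at most $\eta/4$, to a fixed countable dense set of continuous functions. This also makes all later choices in Algorithms 1 and 2 measurable. ∎

### A.4 Proof of Lemma 5.1

Put $h_z:=\nabla f_z-\nabla g$ and $\pi_z(x):=\min\{1,(2\|h_z(x)\|)^q\}$. The oracle returns $\nabla g(x)+h_z(x)/\pi_z(x)$ with probability $\pi_z(x)$, and $\nabla g(x)$ otherwise. It is unbiased, and it is exact when $\pi_z\in\{0,1\}$. In the remaining case, since $q(\alpha-1)=\alpha$, its centered $\alpha$-th moment is at most

$$2\|h_z\|^\alpha\pi_z^{1-\alpha}=2^{1-\alpha}\le1.$$

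Couple a run with $T$ queries to a reference run that has the same internal randomness and always receives $\nabla g$. The reference run is independent of $z$, so its output is $\epsilon$-optimal for $f_z$ with probability at most $1/3$. If its queries are $y_1,\dots,y_T$, the two runs differ with probability at most $\sum_t\mathbb E\,\pi_z(y_t)\le2^qT\Lambda$. Success with probability $2/3$ therefore requires $2^qT\Lambda\ge1/3$. ∎

## Appendix B. Proofs of the Theorems and Propositions

### B.1 Proof of Proposition 3.1

Suppose that, for each positive integer $n$, the statement fails with $K=n$ for some function $f^n$. We use only the convexity of $\hat f_s$ on $B(x^\star_s;3s)$, the first two claims of Lemma 3.1, and Lemma 3.2. These properties are preserved by translations, dilations and positive affine changes of the function values. We may therefore normalize each $f^n$ so that

$$r=1,\qquad x^\star=0,\qquad f^n\ge f^n(0)=0,\qquad\beta_n(\theta)=1,\qquad\beta_n(2)\le\Gamma.$$

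Write $a_n(s)$ for the minimizer of $\hat f^n_s$.

**Step 1: A limit exists.** The nonnegative measures $f^n(y)p_2(y)\,dy$ have mass $\beta_n(2)\le\Gamma$. Along a subsequence, they converge weak-$*$ in $C_0(\mathbb R^d)^*$ to a finite nonnegative measure $\pi$.

As $(x,s)$ ranges over a compact subset of $\mathbb R^d\times(0,2)$, the functions $y\mapsto p_s(y-x)/p_2(y)$ form a compact subset of $C_0(\mathbb R^d)$. The same holds for each of their derivatives in $(x,s)$. Consequently,

$$\hat f^n_s(x)\longrightarrow v(x,s):=\int\frac{p_s(y-x)}{p_2(y)}\,\pi(dy)$$

locally uniformly on $\mathbb R^d\times(0,2)$, together with all derivatives.

The limit $v$ is nonnegative and solves (1). It is real analytic in $(x,s)$, because near each point the kernel has a holomorphic extension that is bounded uniformly in $y$.

**Step 2: Choice of the hyperplane.** Lemma 3.2 at scale $\theta$ passes to the limit and gives $\max_{\|x\|=2\theta}\|\nabla v(x,\theta)\|\ge1/(5\theta)$. Hence

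$$V:=\{h\in\mathbb R^d:\ \partial_hv\equiv0\text{ on }\mathbb R^d\times(0,2)\}$$

is a proper subspace. Fix a unit vector $e\in V^\perp$, and let $P$ be the orthogonal projection onto $V^\perp$.

**Step 3: Two distinct minimizers.** Since the statement fails for $f^n$, there is a path $\varphi_n$ that satisfies (3) with $K=n$ and has $|\langle e,\varphi_n(\theta)-a_n(\theta)\rangle|>\theta$. The continuous function

$$s\longmapsto\|P(\varphi_n(s)-a_n(s))\|/s$$

is at most $2$ at $s=1$ and exceeds $1$ at $s=\theta$. It therefore takes a value in $[1,2]$ at some $s_n\in[\theta,1]$.

Pass to a subsequence along which $s_n\to\bar s$, $a_n(s_n)\to\bar x$ and $\varphi_n(s_n)\to\bar y$. Then $\|\bar x\|\le\bar s$, and $v(\cdot,\bar s)$ is convex on $B(\bar x;3\bar s)$. Both $\bar x$ and $\bar y$ are global minimizers of $v(\cdot,\bar s)$. The vector $h:=P(\bar y-\bar x)$ satisfies $\bar s\le\|h\|\le2\bar s$.

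Since $\bar y-(\bar x+h)\in V$, the point $\bar x+h$ is a global minimizer too. By convexity, $v(\cdot,\bar s)$ is constant on the segment from $\bar x$ to $\bar x+h$. Thus $\partial_h^2v(\bar x,\bar s)=0$.

**Step 4: The maximum principle.** For each $s\le1$, the function $v(\cdot,s)$ is convex on $B(0;2s)$. Hence $\partial_h^2v\ge0$ on the cylinder $B(0;\frac32\bar s)\times[\frac34\bar s,\bar s]$. In the time variable $s^2/(2d)$, this function solves the heat equation.

The strong maximum principle states that a nonnegative solution on a cylinder over a ball vanishes identically if it vanishes at an interior point of the ball at the final time (Evans, 2010, Section 2.3.3). So $\partial_h^2v$ vanishes on the cylinder and, by analyticity, on all of $\mathbb R^d\times(0,2)$.

It follows that $v$ is affine along every line with direction $h$. Since $v\ge0$, it is constant along these lines, and so $h\in V$. This contradicts $0\ne h\in V^\perp$. ∎

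### B.2 Proof of Theorem 4.1

Constants in this proof may also depend on $\zeta$. Since $w\kappa^\nu\le\sqrt{\epsilon/\mu}\le\delta_1/2$, we have

$$\gamma w\kappa^\nu<r_0\le w\kappa^\nu,\qquad2r_0\le\delta_1,\qquad1\le J\le C\log\kappa .$$

Also, $\eta\le w/20<r_j$ for $j<J$, so Lemma 4.1 applies to every call.

**Number of queries.** By Lemma 4.1 and (2), Algorithm 1 makes at most

$$C\sum_{m=1}^M(\mu\delta_m)^{-q}(1+M-m)\le C(\mu r_0)^{-q}\le C\,R(k)$$

queries.

A cube of side $r_{j+1}/\sqrt d$ contains at most one child of a given node of level $j$. Covering $B(z;3r_j)$ by such cubes shows that every node has at most $N/\theta$ children. If the children lie within distance $r_{j+1}$ of a hyperplane, then aligning the cubes with that hyperplane shows that there are at most $N$ of them.

Descend from the root by choosing a uniformly random child at each step. A given processed node of level $j$ is reached with probability at least $N^{-j}\theta^{\min\{j,\ell\}}$. The number of such nodes is therefore at most $N^j\theta^{-\min\{j,\ell\}}\le n_j$, whatever the estimates are.

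For $j<J$, we use $\theta^{-j}=r_0/r_j$, $r_j>w/20$ and (2) to obtain

$$n_j\Big(\frac{r_j}\epsilon\Big)^q\le(80\kappa)^\zeta\Big(\frac{r_0}{r_j}\Big)^{\bar k+\zeta-q}\Big(\frac{r_0}\epsilon\Big)^q\le C\kappa^\zeta\Big(\frac w\epsilon\Big)^q\kappa^{\nu(\bar k+\zeta)}\le C\kappa^{2\zeta}R(k).$$

Each of $J$, $\epsilon/\eta$ and $\log(1/p)$ is at most $C\log\kappa$. The total number of queries is thus at most $C\kappa^{2\zeta}(\log\kappa)^{q+2}R(k)\le C\kappa^{3\zeta}R(k)$.

By a union bound, all calls to $\mathrm{Est}$ succeed with probability at least $9/10$. We work on this event from now on.

**Localization.** Suppose that $\|x_m-x^\star_{\delta_m}\|\le\frac32\delta_m$. The search ball then contains $x^\star_{\delta_m}$ and lies in $B(x^\star_{\delta_m};3\delta_m)$. The accuracy of $F$ gives

$$\hat f_{\delta_m}(x_{m+1})-\hat f_{\delta_m}(x^\star_{\delta_m})\le\mu\delta_m^2/32.$$

By QG, $\|x_{m+1}-x^\star_{\delta_m}\|\le\delta_m/4$. Hence $\|x_{m+1}-x^\star_{\delta_{m+1}}\|\le(\frac54-\gamma)\delta_m\le\frac32\delta_{m+1}$. By induction, $\|z_0-x^\star_{r_0}\|\le r_0/4$.

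**A correct branch survives.** Call a node $z$ of level $j$ *correct* if $\|z-x^\star_{r_j}\|\le r_j$. The root is correct. If $z$ is correct, Lemma 3.1 gives $\|z-x^\star\|\le2r_j$ and $x^\star_s\in B(z;3r_j)$ for all $s\le r_j$. If $z$ is also processed, the path $s\mapsto x^\star_s$ is therefore admissible. By maximality of the set of children, $z$ has a correct child.

Let $j_*$ be the first index with $\beta(r_{j_*+1})\le\epsilon/20$. Lemma 3.1 gives $j_*\le J-1$. We claim that some correct node of level $j_*$ is processed. This is immediate if $\ell=\infty$ or $j_*=0$, so let $f$ be $\sigma$-nice and $j_*\ge1$.

Call a level $j<j_*$ *exceptional* if $\beta(2r_j)>\Gamma\beta(r_{j+1})$, and let $E$ be the number of exceptional levels. The intervals $[r_{j+1},2r_j]$ with $j<j_*$ lie in $[r_{j_*},2r_0]$ and cover almost every point at most twice. Since $\log\beta$ is continuous and nondecreasing,

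$$\Gamma^E\le\Big(\frac{\beta(2r_0)}{\beta(r_{j_*})}\Big)^2\le\Big(\frac{4\kappa\epsilon}{\epsilon/20}\Big)^2=(80\kappa)^2=\Gamma^\ell.$$

Thus $E\le\ell$.

Now let $z$ be a correct processed node at a nonexceptional level $j<j_*$. Every admissible path $\varphi$ lies in $B(x^\star;5r_j)$ and satisfies $\|\varphi(r_j)-x^\star_{r_j}\|\le2r_j$. It also satisfies

$$\hat f_s(\varphi(s))-\hat f_s(x^\star_s)\le4\eta\le\frac{\epsilon}{20K}\le\frac{\beta(r_{j+1})}K.$$

By Proposition 3.1, all children of $z$ lie within distance $r_{j+1}$ of a hyperplane, so $z$ is not wide. A chain of correct nodes therefore contains at most $\ell$ wide nodes before level $j_*$. The claim follows by induction on the level.

**The output.** For a processed node $z$ of level $j$, the quantity $U(z)+F_z(x,s)$ estimates $\hat f_s(x)-\hat f_{r_0}(z_0)$ with error at most $(j+1)\eta\le J\eta$. The pair $(x^\star,r_{j_*+1})$ lies in the domain of $F_z$ for the correct processed node $z$ of level $j_*$. The selected pair $(x,s)$ therefore satisfies

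$$\mathbb E_u\big[f(x-su)-f(x^\star)\big]=\hat f_s(x)-f(x^\star)\le\beta(r_{j_*+1})+2J\eta\le\frac\epsilon{10}.$$

The variable inside the expectation is nonnegative. By Markov's inequality, it exceeds $\epsilon$ with probability at most $1/10$. The total failure probability is at most $1/5$. ∎

### B.3 Proof of Theorem 5.1

For $\lambda>0$ with $\lambda\delta_1\le1/20$, define

$$Q(x):=\begin{cases}\lambda\|x\|^2/2,&\|x\|\le1/(4\lambda),\\ \|x\|/4-1/(32\lambda),&\text{otherwise.}\end{cases}$$

This function is convex, radial, $\lambda$-smooth and $\frac14$-Lipschitz. It is quadratic on $B(0;5\delta_1)$, and $\mathbb P(\|u\|\le2)\ge3/4$. Hence, for all $\delta\le\delta_1$,

$$\tfrac34\lambda I\preceq\nabla^2\hat Q_\delta\preceq\lambda I\quad\text{on }B(0;3\delta). \tag{4}$$

In particular, $0$ is the unique minimizer of $\hat Q_\delta$. In this subsection we take $\lambda:=4\mu$ and $k:=d-1$.

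**The case $k\le q$.** Let $f_z:=Q(\cdot-z)$ and $g:=Q$. Choose $z$ uniformly from $\{0,\pm2\sqrt{\epsilon/\mu}\,e_1\}\subset B(0;\delta_1)$. The three functions are $\sigma$-nice by (4), and their $\epsilon$-optimal sets are disjoint balls of radius $\sqrt{\epsilon/(2\mu)}$. Lemma 5.1 with $\Lambda=(8\sqrt{\mu\epsilon})^q$ gives $T_\sigma\ge c\,R(k)$.

**The case $k>q$: construction.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $H(t):=t^2/2$ for $|t|\le1$ and $H(t):=|t|-1/2$ otherwise. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For large constants $C_1$ and $C_2$, put

$$\omega:=C_1w,\qquad W:=C_2\,\omega\log\kappa,\qquad D:=W\kappa^\nu.$$

Here $\nu<1/2$, so $D\le\sqrt{\epsilon/\mu}\le\delta_1$ for large $\kappa$. Let $z=(0,z')$, with $z'$ uniform in the $(d-1)$-dimensional ball of radius $D$ about the origin. Define

$$f_z(x):=Q(x-z)+4\epsilon H(t/\omega)+\psi_z(x),\qquad\psi_z(x):=2\epsilon\cos(t/\omega)\,\chi\big(\|y-z'\|/W\big).$$

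The last two terms together are $(C\epsilon/\omega)$-Lipschitz and $(C\epsilon/\omega^2)$-smooth, with $C$ independent of $C_1$ and $C_2$. We have $w\ge\epsilon$, $w^2\ge\epsilon/L_g$ and $L_g\ge\kappa\mu$. Thus Assumption 2.1 holds once $C_1$ and $\kappa_0$ are large.

**The minimizers.** We use the following case of Anderson's inequality (Anderson, 1955). If $\phi$ is a nondecreasing function of the Euclidean norm and $Z$ is a centered Gaussian vector, then $\mathbb E\phi(x+Z)\ge\mathbb E\phi(Z)$ for all $x$.

For $a\in[0,1]$, the function $\phi_a(t):=4H(t)+2a\cos t$ is even. It is nondecreasing on $[0,\infty)$, because $\phi_a'(t)=4\min\{t,1\}-2a\sin t\ge0$ there.

Write $u=(u_1,u')$, and let $a(y):=\mathbb E\chi(\|y-z'-\delta u'\|/W)\in[0,1]$. Since $u_1$ and $u'$ are independent,

$$\widehat{(f_z)}_\delta(x)=\hat Q_\delta(x-z)+\epsilon\,\mathbb E\,\phi_{a(y)}\big((t-\delta u_1)/\omega\big).$$

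For fixed $y$, the second term is minimized at $t=0$, where it equals

$$4\epsilon\,\mathbb EH(\delta u_1/\omega)+2\epsilon\,e^{-\delta^2/(2d\omega^2)}a(y).$$

This expression is in turn minimized at $y=z'$. The first term has $z$ as its unique minimizer. Hence $x^\star_\delta=z$ for all $\delta\le\delta_1$, and the condition on the movement of minimizers holds trivially.

The same argument at $\delta=0$ gives $x^\star=z$, $f_z(z)=0$ and

$$f_z(x)\ge2\epsilon\quad\text{whenever }\|y-z'\|\ge2W. \tag{5}$$

**Strong convexity.** Each second partial derivative of $\psi_z$ is a product of two factors. The first is $\cos(t/\omega)$ or $\sin(t/\omega)$. The second is a function of $y$ that vanishes for $\|y-z'\|\le W$ and is bounded by $C\epsilon/\omega^2\le C\kappa\mu$. Smoothing the two factors separately, we find that, on $B(z;3\delta)$,

$$\big\|\nabla^2\widehat{(\psi_z)}_\delta\big\|\le C\kappa\mu\;e^{-\delta^2/(2d\omega^2)}\;\mathbb P\big(\|u\|\ge W/\delta-3\big).$$

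If $\delta^2\ge4d\omega^2\log\kappa$, the exponential is at most $\kappa^{-2}$. Otherwise $W/\delta>C_2\sqrt{\log\kappa}/(2\sqrt d)$. In that case, the tail bound $\mathbb P(\|u\|\ge1+\rho)\le e^{-d\rho^2/2}$ for $\rho\ge0$ makes the probability at most $\kappa^{-2}$ when $C_2$ is large.

In both cases, the Hessian has norm at most $C\mu/\kappa\le\mu$. The term containing $H$ is convex. By (4), the smoothed function is therefore $2\mu$-strongly convex on $B(z;3\delta)$, and $f_z$ is $\sigma$-nice.

**The query bound.** Take $g(x):=Q(x)+4\epsilon H(t/\omega)+2\epsilon\cos(t/\omega)$. Then

$$\|\nabla f_z(x)-\nabla g(x)\|\le\lambda D+C\frac\epsilon\omega\,\mathbf 1\{\|y-z'\|\le2W\}.$$

For fixed $x$, the event in the indicator has probability at most $(2W/D)^k=2^k\kappa^{-\nu k}$, which is at most $1/3$ for large $\kappa$. By (5), the first hypothesis of Lemma 5.1 holds. By (2), the second holds with

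$$\Lambda=C(\mu D)^q+C(\epsilon/w)^q\kappa^{-\nu k}\le C(\log\kappa)^q/R(k). \tag{6}$$

Lemma 5.1 now gives the theorem. ∎

### B.4 Proof of Proposition 5.1

If $d\le q$, the three convex functions in Appendix B.3 give the claim. Let $k:=d>q$ and $\lambda:=4e^{9d/2}\mu$, so that $\lambda\delta_1\le1/20$. Define $Q$, $\omega$, $W$ and $D$ as in Appendix B.3, with these values of $k$ and $\lambda$. For $z$ uniform in $B(0;D)$, set

$$f_z(x):=Q(x-z)+2\epsilon\big(1-e^{-d\|x-z\|^2/(2\omega^2)}\big).$$

As before, Assumption 2.1 holds for large $C_1$ and $\kappa_0$. Since $p_\omega*p_\delta=p_{\sqrt{\omega^2+\delta^2}}$, the smoothed second term is again a Gaussian well centered at $z$. Hence $x^\star_\delta=x^\star=z$.

For $\|x\|\le3\delta$, radial symmetry and (4) give $\nabla\widehat{(f_z)}_\delta(z+x)=\xi(\|x\|)\,x$, where

$$\xi(\rho)=\xi_0(\rho)+A_\delta\,e^{-d\rho^2/(2(\omega^2+\delta^2))},\qquad\tfrac34\lambda\le\xi_0\le\lambda,\qquad A_\delta>0.$$

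On $[0,3\delta]$, we therefore have

$$\max\big\{\tfrac34\lambda,\ e^{-9d/2}(\lambda+A_\delta)\big\}\le\xi\le\lambda+A_\delta.$$

Integrating along rays, we see that the optimality gap of the smoothed function at $z+x$ lies between $\frac38\lambda\|x\|^2$ and $\frac12(\lambda+A_\delta)\|x\|^2$. The lower estimate gives QG. The upper estimate gives PL, because

$$\xi^2\ge\tfrac34\lambda e^{-9d/2}(\lambda+A_\delta)=3\mu(\lambda+A_\delta).$$

Thus $f_z$ is weakly $(\mu,\mu)$-nice.

Every $\epsilon$-optimal point lies in $B(z;2\omega)$. A fixed point lies in this ball with probability at most $(2\omega/D)^d$, which is at most $1/3$ for large $\kappa$. The $q$-th power of the gradient norm of the well has integral $C(\epsilon/\omega)^q\omega^d$ over $\mathbb R^d$. With $g:=Q$, we obtain

$$\mathbb E_z\|\nabla f_z(x)-\nabla g(x)\|^q\le C(\mu D)^q+C(\epsilon/\omega)^q(\omega/D)^d.$$

Since $\omega/D\le\kappa^{-\nu}$, the bound (6) holds with $k=d$, and Lemma 5.1 gives the claim. ∎
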